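# Optimization from Full Gradients when Data is Sparse: Fewer Queries than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many gradients of a convex expected loss are needed to minimize it over a box in $\mathbb R^d$, when each datum has at most $k$ non-zero entries and the algorithm never sees an individual datum. For dense data, inverse-polynomial accuracy requires nearly $d$ gradients, even for least squares. We show that sparsity removes this barrier. For generalized linear models with unknown convex Lipschitz losses, smooth or not, $O_\alpha(\sqrt k\,d^{3/4}(d/\epsilon)^\alpha)$ gradients give accuracy $\epsilon$, for every $\alpha>0$. For an arbitrary known convex Lipschitz loss on a finite set of sparse data vectors, with known bounds on the feature frequencies, we improve the $1/\sqrt T$ subgradient rate to $1/T$. Both results bound queries only. The algorithms are randomized, query in a constant dilation of the box, and may use computation exponential in $k$.

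## 1 Introduction and problem setting

We consider the problem

$$\operatorname*{minimize}_{x\in\mathcal X}\ f(x):=\mathbb E[F(x;\xi)],\qquad \mathcal X=[-1,1]^d, \tag{1}$$

where each loss $F(\cdot;\xi)$ is convex and the distribution $P$ of the data is unknown. The data is *$k$-sparse* if $\xi\in\mathbb R^d$ has at most $k$ non-zero entries and $F(x;\xi)$ depends only on the corresponding entries of $x$. An algorithm learns about $P$ through *full gradient queries*: it names a point $x\in3\mathcal X$ and receives a subgradient of $f$ there. We count queries and allow arbitrary computation between them.

For an example, take a hinge-loss text classifier whose documents are spread over many machines. Summing gradients at a common point parallelizes perfectly, and under secure aggregation the sum is all that the server sees. Each document contains few words, but the sum is a dense vector. It is not evident that sparsity can help an algorithm that observes only such sums.

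Duchi, Jordan, and McMahan [8] studied what data sparsity is worth in parallel optimization. They determined the minimax rate in the number of samples, and showed that asynchronous AdaGrad retains it for delays up to the order of $1/\max_jP(\xi_j\ne0)$. We take their question to the fully parallel extreme, where all the data is processed at once and the remaining cost is the number of gradient evaluations.

The classical bounds for this oracle ignore sparsity. Subgradient methods use order $1/\epsilon^2$ queries, cutting-plane methods use order $d\log(1/\epsilon)$, and each is optimal in its regime for general Lipschitz convex functions [13]. Braverman et al. [1] show that randomized algorithms need $\widetilde\Omega(d)$ gradients even for dense least squares at inverse-polynomial accuracy.

Known improvements mostly change the access model or the measure of cost. Nesterov's $1/\epsilon$ bound [14] needs an explicit representation of the objective. Dong et al. [6] exploit sparsity by querying individual terms with known supports. Parallel methods [2, 3, 7] save rounds by making many queries in each. The closest precedent is the work of Jambulapati et al. [10], who use few matrix-vector products to approximate a matrix that is a non-negative combination of known positive semidefinite matrices. Their technique suits quadratic objectives, where a single matrix describes the problem.

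We prove two results. In Section 2 we show that the full gradient is *predictable*: a model fitted to past answers makes bounded total squared error. For a known loss on a finite data universe with known feature frequencies, this gives a $1/T$ rate without smoothness. Section 3 contains our main result. For sparse generalized linear models, $O_\alpha(\sqrt k\,d^{3/4}(d/\epsilon)^\alpha)$ queries suffice, with no knowledge of the features, their frequencies, or the losses. To our knowledge this is the first bound sublinear in $d$ for this non-smooth class at arbitrary inverse-polynomial accuracy, even for $k=2$. We do not prove that either rate is optimal.

Several ingredients are borrowed. Charging prediction errors to entropy follows Csiszár [5] and Hardt and Rothblum [9]. Using predicted gradients in a proximal step follows Nemirovski [12] and Rakhlin and Sridharan [15]. We use randomized smoothing [7], and choose its shape by a log-determinant objective as in Gaussian variational inference [4]. Our $\sqrt d$-step path, and the use of a soft maximum to track it from inexact observations, are modeled on Lee and Sidford [11]. The new step is to show that the total information needed along the whole path is nearly linear in $kd$, and that each badly predicted gradient supplies much of it.

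**Notation** We write $|v|$ for the Euclidean norm and $\|v\|_H^2=\langle v,Hv\rangle$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_m$ are the operator, Frobenius, and Schatten $m$-norms. The vector $\gamma$ is always standard Gaussian in $\mathbb R^d$. All our query points have densities, so the functions involved are almost surely differentiable at them.

## 2 Predicting gradients of sparse objectives

We begin with a setting in which the prediction argument is short.

**Assumption A.** *The data lies in a known set $\Xi$ of $n\ge2$ vectors and is $k$-sparse. The losses $F(\cdot;\xi)$ are known and convex on $\mathbb R^d$, with subgradients in $[-1,1]^d$. Numbers $p_j>0$ with $P(\xi_j\neq0)\le p_j$ are known.*

Put $H=\operatorname{diag}(p_j)$ and $\bar p=\sum_jp_j$. For a distribution $u$ on $\Xi$, let $f_u=\sum_\xi u_\xi F(\cdot;\xi)$. Let $\tilde f_u(x)=\mathbb Ef_u(x+\zeta)$, where $\zeta$ is uniform on $[-\sigma,\sigma]^d$. Start from $x_1=0$ and the set $\mathcal V_1$ of distributions obeying the bounds $p_j$. For $t=1,\dots,T$:

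1. Let $u_t$ maximize entropy over $\mathcal V_t$. Let $y_t$ minimize $\tilde f_{u_t}(y)+\frac1{2\eta}\|y-x_t\|_H^2$ over $\mathcal X$.
2. Query at $z_t=y_t+\zeta_t$. Set $e_t=\nabla f(z_t)-\nabla f_{u_t}(z_t)$ and $g_t=\nabla\tilde f_{u_t}(y_t)+e_t$.
3. Let $x_{t+1}$ minimize $\langle g_t,x\rangle+\frac1{2\eta}\|x-x_t\|_H^2$ over $\mathcal X$. Set $\mathcal V_{t+1}=\{u\in\mathcal V_t:\nabla f_u(z_t)=\nabla f(z_t)\}$.

**Theorem 1.** *Let Assumption A hold. With $\eta=\sqrt{\bar p/(4k\log n)}$ and sufficiently small $\sigma>0$, the average $\widehat x$ of $y_1,\dots,y_T$ satisfies*

$$\mathbb Ef(\widehat x)-\min_{\mathcal X}f\le\frac{3\sqrt{k\bar p\log n}}{T}.$$

The proof is in Appendix A. For $k$-sparse data in $\{-1,0,1\}^d$ and exact frequencies $p_j$, we have $\bar p\le k$ and $\log n\le k\log(3d)$. The error is then $O(k^{3/2}\sqrt{\log(3d)}/T)$, whereas the guarantee for AdaGrad with exact gradients is $O(k/\sqrt T)$.

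## 3 Optimization with fewer queries than dimensions

We now turn to high accuracy, for losses of a sparse linear form.

**Assumption B.** *The objective is finite and has the form $f(x)=\mathbb E[\phi(\langle\xi,x\rangle)]$, where the pair $(\phi,\xi)$ has an unknown distribution. The vector $\xi\in[-1,1]^d$ has at most $k$ non-zero entries, and $\phi$ is convex and 1-Lipschitz on $[-3k,3k]$.*

After rescaling, this covers hinge, logistic, absolute, and squared losses with bounded labels, and $\ell_1$ or total variation penalties. The distribution may have infinite support.

**Theorem 2.** *For each $\alpha>0$ there is a constant $C_\alpha$ with the following property. Under Assumption B, given $k$ and $\epsilon\in(0,1)$, a randomized algorithm makes at most*

$$C_\alpha\sqrt k\,d^{3/4}(d/\epsilon)^\alpha$$

*full gradient queries in $3\mathcal X$. With probability at least $1-\epsilon$, it returns $\widehat x\in\mathcal X$ with $f(\widehat x)\le\min_{\mathcal X}f+\epsilon$.*

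Taking $\alpha=c/(4+4C)$ gives the following contrast with the dense lower bound of [1].

**Corollary 3.** *Fix $c,C>0$. Under Assumption B with $k\le d^{1/2-c}$, accuracy $d^{-C}$ is attainable with high probability from $O(d^{1-c/4})$ full gradient queries.*

The rest of this section gives the algorithm. Fix a large integer $\nu$ and set

$$U=d/\epsilon,\qquad L=\log U,\qquad K=U^{7/\nu}.$$

From here on, unspecified constants and the relations $\lesssim$ and $\asymp$ depend only on $\nu$, while exponents in $K^{O(1)}$ are absolute. We choose $\nu$ so that every such power of $K$ is at most $U^{\min\{\alpha,1/2\}}$. By decreasing $\epsilon$, which affects only $C_\alpha$, we may assume that $U$ is large given $\nu$. In particular, $K$ exceeds any fixed polynomial in $L$.

### 3.1 A finite dictionary and a smoothed objective

On $[-3k,3k]$, each $\phi$ is an affine function with slope in $[-1,1]$ plus $\frac12\int|y-\theta|\,d\phi'(\theta)$. Hence on $3\mathcal X$,

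$$f(x)=c_0+\langle c_1,x\rangle+\int|\langle\xi,x\rangle-\theta|\,d\lambda(\xi,\theta) \tag{2}$$

for a positive measure $\lambda$ of mass at most 1. Rescale each non-constant term so that $\|\xi\|_\infty=1$. Terms that then have $|\theta|>3k$ are affine on $3\mathcal X$, and we absorb them into the affine part. This leaves $\|c_1\|_\infty\le2$.

Round $\theta$ and the entries of $\xi$ to multiples of $1/\lceil U^{30}\rceil$. The result is

$$f^\circ(x)=c_0+\langle c_1,x\rangle+\sum_{i=1}^nw_i|\ell_i(x)|,\qquad \ell_i(x)=\langle\xi_i,x\rangle-\theta_i .$$

The list of all possible rounded forms $\ell_i$ is known, and $\log n\lesssim kL$. The weights $w_i\ge0$ are unknown and sum to at most 1. We have $|f-f^\circ|\le\epsilon/4$ on $\mathcal X$, and $\|\nabla f^\circ\|_\infty\le3$.

Next add $2d$ known terms $U^2|x_j\pm1|$, which we call *walls* and index by $i>n$. Call the sum $\bar f$. The walls have constant sum on $\mathcal X$, and projecting onto $\mathcal X$ does not increase $\bar f$. It therefore suffices to find an $\epsilon/2$-minimizer of $\bar f$ on $\mathbb R^d$.

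Let $s\in\{1,2,4,\dots\}$ be independent of $\gamma$, with probabilities $\pi_s\propto s^{-\nu-1}$. For $Z\in\mathbb R^{d\times d}$ define the jointly convex function

$$\Phi(x,Z)=\mathbb E\,\bar f(x+sZ\gamma).$$

The heavy tail of $s$ lets us detect a steep term well before reaching it. Put $\psi(t)=\mathbb E|t+s\gamma_1|$ and $q(t)=\psi(t)-t\psi'(t)$, and let $\varphi$ be the standard normal density. Splitting the sum over $s$ at $s=1+|t|$ gives

$$\psi''(t)=2\mathbb E\frac{\varphi(t/s)}s\asymp(1+|t|)^{-\nu-2},\qquad q(t)=2\mathbb E[s\varphi(t/s)]\asymp(1+|t|)^{-\nu}. \tag{3}$$

A *state* is a triple $(x,Z,\mu)$ with $Z$ invertible and $\mu>0$. At any state the algorithm can compute

$$\sigma_i=|Z^\top\xi_i|,\qquad a_i=\frac{Z^\top\xi_i}{\sigma_i},\qquad t_i=\frac{\ell_i(x)}{\sigma_i},\qquad \tau_i=\frac{\sigma_iq(t_i)}\mu .$$

Term $i$ contributes $w_i\sigma_i\psi(t_i)$ to $\Phi$. The scaled derivatives of $\Phi$, which the algorithm must estimate, are

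$$g=\frac1\mu Z^\top\nabla_x\Phi,\qquad W=\frac1\mu Z^\top\nabla_Z\Phi=\sum_iw_i\tau_ia_ia_i^\top .$$

### 3.2 Following the path

We keep $g\approx0$ and $W\approx I$ while decreasing $\mu$. These are the stationarity conditions for $\Phi-\mu\log|\det Z|$. To treat them together, for a vector $v$ and a symmetric matrix $\Delta$ write

$$[v,\Delta]=\operatorname{diag}\left(\frac1{\sqrt2}\begin{pmatrix}0&v^\top\\v&0\end{pmatrix},\ \Delta\right).$$

Such matrices form a linear space closed under odd powers, and $\|[v,\Delta]\|_F^2=|v|^2+\|\Delta\|_F^2$. The *residual* of a state is $r=[g,W-I]$.

Let $m$ be the least even integer with $m\ge\log_2(2d+1)$, and set

$$\rho=K^{-3},\qquad\beta=K^{-7},\qquad\kappa=\rho\beta/\sqrt d,\qquad\mu_0=2U^2q(L)/L .$$

Call a state *central* if $\|r\|_m\le\rho$, $\|x\|_\infty\le2$, and $U^{-2}\le\mu\le\mu_0$. Starting from $(0,I/L,\mu_0)$, the algorithm repeats the following steps until $\mu\le1/(KU)$.

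1. Compute an estimate $\widehat r=[\widehat g,\widehat W-I]$ with $\|\widehat r-r\|\le\beta$.
2. Set $[v,\Delta]=-\beta\,\widehat r^{\,m-1}/\|\widehat r^{\,m-1}\|_F$, or zero if $\widehat r=0$.
3. Update $x\leftarrow x+Zv$, $\ Z\leftarrow Z(I+\Delta)$, and $\mu\leftarrow\mu/(1+\kappa)$.

The number of iterations is $O(L/\kappa)\le K^{11}\sqrt d$.

**Proposition 4.** *As long as the estimates in step 1 have the stated accuracy, every visited state is central, and*

$$\sum_iw_i\bar\tau_i\le K^4d, \tag{4}$$

*where $\bar\tau_i$ is the largest value of $\tau_i$ over the states visited so far. If all the estimates are accurate, the final $x$ is an $\epsilon/2$-minimizer of $\bar f$.*

We prove this in Appendix B. At a single central state, $\sum_iw_i\tau_i=\operatorname{tr}W\approx d$. Inequality (4) says that the entire path involves little more mass than one state does.

### 3.3 Estimating the residual

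Plain averaging would cost about $d$ queries per iteration. Instead we maintain a model of the weights $w$ and average only its prediction errors. By (4), the squared error can exceed a threshold $V$ only about $kd/V$ times. Once the squared error is typically below $V$, about $V$ queries determine the residual.

**Proposition 5.** *Let $V=4\sqrt k\,d^{1/4}$. Step 1 can be implemented with $K^{O(1)}(V\sqrt d+kd/V)$ queries in $3\mathcal X$ over the whole run, so that all the estimates are accurate with probability at least $1-1/U$.*

The proof is in Appendix C. Both terms in the bound are of order $\sqrt k\,d^{3/4}$, so Propositions 4 and 5 prove Theorem 2.

Three questions remain open. We do not know the best exponent of $d$. We do not know whether Theorem 2 extends to all sparse convex losses. Finally, our model has $(d/\epsilon)^{O(k)}$ weights, and we do not know whether the query bound is attainable with computation polynomial in $k$.

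## A Proof of Theorem 1

We use an elementary fact here and in Appendix C. Suppose $u$ minimizes a continuous convex function $\Omega$ over a convex set containing $u'$. If $\theta\mapsto\Omega(u+\theta(u'-u))$ has second derivative at least $S$ on $(0,1)$, then

$$\Omega(u')-\Omega(u)\ge S/2. \tag{5}$$

**Bounding the prediction errors** The sets $\mathcal V_t$ are nested, compact, and convex, and they contain $P$. Write $u=u_t$ and $u'=u_{t+1}$, and put $S_t=\sum_\xi(u'_\xi-u_\xi)^2/(u'_\xi+u_\xi)$, with $0/0=0$. Applying (5) to the negative entropy gives $\sum_tS_t\le2\log n$.

Since $e_t=\nabla f_{u'}(z_t)-\nabla f_u(z_t)$, Cauchy–Schwarz gives

$$e_{t,j}^2\le2p_j\sum_{\xi:\xi_j\ne0}\frac{(u'_\xi-u_\xi)^2}{u'_\xi+u_\xi}.$$

Each $\xi$ occurs for at most $k$ indices $j$. Hence $\sum_t\|e_t\|_{H^{-1}}^2\le4k\log n$.

**Bounding the optimization error** Let $x^*$ minimize $f$ over $\mathcal X$. Add the first-order condition for $y_t$, tested at $x_{t+1}$, to that for $x_{t+1}$, tested at $x^*$. This gives

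$$\langle g_t,y_t-x^*\rangle\le\frac{\|x_t-x^*\|_H^2-\|x_{t+1}-x^*\|_H^2}{2\eta}+\langle e_t,y_t-x_{t+1}\rangle-\frac{\|y_t-x_{t+1}\|_H^2}{2\eta}.$$

The last two terms total at most $\frac\eta2\|e_t\|_{H^{-1}}^2$. The sum over $t$ is therefore at most $\bar p/(2\eta)+2\eta k\log n=2\sqrt{k\bar p\log n}$.

Conditionally on the past, $g_t$ has mean $\nabla\tilde f_P(y_t)$. By convexity, $\mathbb E\tilde f_P(\widehat x)-\tilde f_P(x^*)\le2\sqrt{k\bar p\log n}/T$. The bounds $f\le\tilde f_P\le f+\sigma\bar p$ finish the proof. □

## B Proof of Proposition 4

We first describe the neighborhood of a central state, then show that a step preserves centrality, and finally prove (4). We often use that $\frac12I\preceq W\preceq2I$ at a central state.

### B.1 Geometry near a central state

For $D=[v,\Delta]$ define

$$\Psi(D)=\frac1\mu\Phi\big(x+Zv,\,Z(I+\Delta)\big)-\log\det(I+\Delta),$$

so that $\nabla\Psi(0)=r$. Let $\sigma_*$ be the largest Euclidean norm of a row of $Z$.

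**Lemma 6.** *At a central state:*

*(i) $\sigma_*\le1$ and $\sigma_*^{\nu+1}\lesssim\mu/U^2$, and every singular value of $Z$ is $\gtrsim U^{-6}$.*

*(ii) On the ball $\|D\|_F\le1/4$, the eigenvalues of $\nabla^2\Psi$ lie in $[cK^{-2},C]$.*

*(iii) $\|x\|_\infty\le5/4$ and $\bar f(x)-\min\bar f\lesssim d\mu$.*

*Proof.* (i) Each wall has $w_i\tau_i\le2$ and $|t_i|\le3/\sigma_i$. By (3),

$$\sigma_i\min\{1,\sigma_i\}^\nu\lesssim\mu/U^2\le\mu_0/U^2\lesssim L^{-\nu-1}.$$

The values $\sigma_i$ for the walls are the row norms of $Z$, so both bounds on $\sigma_*$ follow. The total weight, including walls, is at most $3U^3$. Thus for a unit vector $v$,

$$\tfrac12\le\langle v,Wv\rangle\lesssim\mu^{-1}\sum_iw_i|\langle\xi_i,Zv\rangle|\lesssim U^6|Zv|.$$

(ii) Let primes denote quantities at an arbitrary point of the ball. Then $\sigma_i'\asymp\sigma_i$ and $1+|t_i'|\asymp1+|t_i|$. Differentiating $(\ell,z)\mapsto|z|\psi(\ell/|z|)$ twice shows that term $i$ contributes

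$$\frac{w_i\sigma_i^2}{\mu\sigma_i'}\Big[\psi''(t_i')\big(\langle a_i,v\rangle-t_i'\langle a_i',\Delta a_i\rangle\big)^2+q(t_i')\big(|\Delta a_i|^2-\langle a_i',\Delta a_i\rangle^2\big)\Big]$$

to the second derivative in direction $[v,\Delta]$. Let $Q\ge0$ be the sum of these contributions. By (3),

$$Q\lesssim\sum_iw_i\tau_i\big(\langle a_i,v\rangle^2+|\Delta a_i|^2\big)\le2|v|^2+2\|\Delta\|_F^2 .$$

Using $(y-z)^2\ge y^2/2-z^2$, we also obtain

$$Q\ge c\sum_i\frac{w_i\tau_i\langle a_i,v\rangle^2}{1+t_i^2}-C\|\Delta\|_F^2 .$$

Since $\sigma_i\le k\sigma_*\le U$, the terms with $|t_i|>K$ have $\sum w_i\tau_i\lesssim U^6K^{-\nu}=1/U$. The remaining terms therefore contribute at least $I/4$ to $W$, and $Q\ge cK^{-2}|v|^2-C\|\Delta\|_F^2$.

The log-determinant contributes $\asymp\|\Delta\|_F^2$. Because $Q\ge0$, we may multiply the last lower bound by a small constant before adding this contribution. This proves (ii).

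(iii) We have $|g|\le\sqrt2K^{-3}$. By (ii), $\Psi([v,0])>\Psi(0)$ whenever $|v|=1/4$. Hence $\Phi(\cdot,Z)$ has a minimizer $x^\sharp=x+Zv^\sharp$ with $|v^\sharp|\le1/4$.

If $x_j^\sharp\ge1$, the $j$th partial derivative at $x^\sharp$ would be at least $U^2\psi'(2)-3>0$. The case $x^\sharp_j\le-1$ is symmetric. Thus $x^\sharp\in\mathcal X$, and $\|x\|_\infty\le1+\sigma_*/4\le5/4$.

Joint convexity at $(x^\sharp,Z)$ gives, for every $y$,

$$\bar f(y)=\Phi(y,0)\ge\Phi(x^\sharp,Z)-\sum_iw_i\sigma_iq(t_i^\sharp)\ge\Phi(x^\sharp,Z)-Cd\mu,$$

where we used $q(t_i^\sharp)\asymp q(t_i)$ and $\operatorname{tr}W\le2d$. Finally, Jensen's inequality and convexity give $\bar f(x)\le\Phi(x,Z)\le\Phi(x^\sharp,Z)+\mu|g||v^\sharp|$. □

### B.2 Centrality is preserved

At the initial state the walls contribute exactly $0$ to $g$ and $I$ to $W$. The contributions of $f^\circ$ have norm $\lesssim d/\mu_0\lesssim L^{\nu+1}/U$. Our choice of $m$ ensures $\|\cdot\|\le\|\cdot\|_{m'}\le2\|\cdot\|$ for every $m'\ge m$, so the initial state is central.

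Now take the step $D=[v,\Delta]$ from a central state. Lemma 6 gives $\|x+Zv\|_\infty\le2$. Let $r'=[g',R']$ be the residual after updating $x$ and $Z$, but before updating $\mu$. By the chain rule,

$$\nabla\Psi(D)=\big[(I+\Delta)^{-1}g',\ \operatorname{sym}\big((I+\Delta)^{-1}R'\big)\big],$$

where $\operatorname{sym}$ denotes the symmetric part. Hence $\|r'-\nabla\Psi(D)\|_F\lesssim\beta\|r'\|$.

Also $\nabla\Psi(D)=r+\mathcal LD$, where $\mathcal L$ is the average Hessian along the segment and obeys Lemma 6(ii). Together these relations give $\|r'\|\lesssim\rho$. The new residual is $r^+=(1+\kappa)r'+\kappa[0,I]$, and $\kappa\sqrt d=\rho\beta$. Therefore

$$\|r^+-r-\mathcal LD\|_F\lesssim\rho\beta,\qquad\|r^+-r\|_F\lesssim\beta. \tag{6}$$

If $\|r\|_m\le\rho/2$, then (6) already gives $\|r^+\|_m\le\rho$. Otherwise $\|\widehat r\|\ge\rho/5$. By the mean value theorem, some $\tilde r$ between $r$ and $r^+$ satisfies

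$$\|r^+\|_m^m-\|r\|_m^m=m\langle\tilde r^{\,m-1},r^+-r\rangle .$$

Put $E=\tilde r-\widehat r$, so that $\|E\|\lesssim\beta$, and let $m'=2(m-1)$. Telescoping and Hölder's inequality for Schatten norms give

$$\|\tilde r^{\,m-1}-\widehat r^{\,m-1}\|_F\le m\|E\|_{m'}\big(\|\widehat r\|_{m'}+\|E\|_{m'}\big)^{m-2}\lesssim\frac{m\beta}\rho\|\widehat r^{\,m-1}\|_F .$$

The last step uses $\|\widehat r\|_{m'}^{m-1}=\|\widehat r^{\,m-1}\|_F$ and $m\beta/\rho\le K^{-3}$.

By the choice of $D$, we have $\langle\widehat r^{\,m-1},\mathcal LD\rangle\le-cK^{-2}\beta\|\widehat r^{\,m-1}\|_F$. Combining these bounds with (6),

$$\langle\tilde r^{\,m-1},r^+-r\rangle\le\beta\|\widehat r^{\,m-1}\|_F\,(-cK^{-2}+CK^{-3})\le0 .$$

Thus $\|r^+\|_m\le\rho$ in both cases. Since $\mu\ge1/(2KU)\ge U^{-2}$ throughout, every state is central. At termination, Lemma 6(iii) bounds the error by $C\epsilon/K\le\epsilon/2$.

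### B.3 The total mass along the path

In one step, $\sigma_i$ changes by a relative amount at most $|\Delta a_i|$, and $t_i$ changes by $O(|\langle a_i,v\rangle|+|t_i||\Delta a_i|)$. By (3), $|q'(t)|/q(t)=|t|\psi''(t)/q(t)\lesssim1/(1+|t|)$. Hence

$$|\tau_i^+-\tau_i|\lesssim\tau_i\big(|\langle a_i,v\rangle|+|\Delta a_i|+\kappa\big).$$

Cauchy–Schwarz now gives

$$\sum_iw_i|\tau_i^+-\tau_i|\lesssim\sqrt{\operatorname{tr}W}\sqrt{\langle v,Wv\rangle+\operatorname{tr}(\Delta W\Delta)}+\kappa d\lesssim\beta\sqrt d .$$

The maximum of a sequence is at most its first term plus its total variation. Summing over $O(L/\kappa)$ steps yields $\sum_iw_i\bar\tau_i\lesssim d+dL/\rho$, which implies (4). □

## C Proof of Proposition 5

We reduce step 1 to estimating two moments of an observable function. We then construct a model of that function and estimate the moments of the model's error. Until Section C.4, assume that all states so far are central.

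### C.1 Reduction to a single scale

The contributions of the walls to $g$ and $W$ are known. For each scale $s$ put

$$G_s^\circ(\gamma)=\frac{s\pi_s}\mu Z^\top\nabla f^\circ(x+sZ\gamma).$$

The contributions of $f^\circ$ to $g$ and $W$ are $\sum_s\mathbb E[G_s^\circ]/s$ and $\sum_s\mathbb E[G_s^\circ\gamma^\top]$.

We have $|G_s^\circ|\le3d\sigma_*s^{-\nu}/\mu$. By Lemma 6(i), the scales $s>1/(L\sigma_*)$ contribute $\lesssim dL^\nu\sigma_*^{\nu+1}/\mu\lesssim L^\nu/U$ in total, and we discard them. The same lemma shows that $O(L)$ scales remain. It suffices to estimate both moments at each remaining scale to accuracy $O(\delta)$, where $\delta=K^{-8}$, and then sum and symmetrize.

Fix such a scale. Define $G(\gamma)$ like $G_s^\circ(\gamma)$, but with $\nabla f$ in place of $\nabla f^\circ$, when $y=x+sZ\gamma$ lies in the interior of $3\mathcal X$. Otherwise set $G(\gamma)=0$. Evaluating $G$ costs at most one query.

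For $i\le n$, define the known functions

$$h_i(\gamma)=\frac{s\pi_s\sigma_i}\mu\big(\operatorname{sign}(t_i+s\langle a_i,\gamma\rangle)-\operatorname{sign}t_i\big)\,\mathbf 1\{|t_i|\le sL\}\,a_i .$$

If $|t_i|\le sL$, then (3) gives $s\pi_s\le s^{-\nu}\lesssim L^\nu q(t_i)$. We can therefore write

$$h_i(\gamma)=\tau_i\,\chi_i(\langle a_i,\gamma\rangle)\,a_i,\qquad|\chi_i|\le K. \tag{7}$$

**Lemma 7.** *We have $\mathbb E|G-G_s^\circ|^2\le U^{-10}$. Moreover, for a constant vector $b$,*

$$G(\gamma)=b+\sum_{i\le n}w_ih_i(\gamma)+N(\gamma),\qquad\mathbb E|N|^2\le U^{-10}.$$

*Proof.* Each coordinate of $sZ\gamma$ has standard deviation at most $1/L$. So $y$ misses the interior of $3\mathcal X$ with probability at most $2de^{-L^2/2}$. Since $|G_s^\circ|\le U^4$, this event contributes less than any fixed power of $1/U$.

Inside $3\mathcal X$, rounding changes the sign of a form in (2) only if its rounded version satisfies $|\ell_i(y)|\le4kU^{-30}$. This has probability $\lesssim U^{-23}$, because $\ell_i(y)$ is Gaussian with standard deviation $\gtrsim U^{-6}$. Jensen's inequality for $\lambda$ then gives

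$$\mathbb E\big[|\nabla f(y)-\nabla f^\circ(y)|^2\,\mathbf 1\{y\in3\mathcal X\}\big]\lesssim U^{-22}.$$

As $\|Z\|/\mu\le U^3$, we conclude that $\mathbb E|G-G_s^\circ|^2\lesssim U^{-16}$.

Up to a constant vector, $G_s^\circ-\sum_iw_ih_i$ consists of the terms with $|t_i|>sL$. Each has norm at most $2w_iU^3$ and vanishes unless $|\langle a_i,\gamma\rangle|>L$. Their sum has $L^2$ norm $\lesssim U^3e^{-L^2/4}$. □

### C.2 Learning the model

Throughout the run, across all states and scales, we maintain one closed convex set $\mathcal V\subset\mathbb R_+^n$. On reaching a new state we add the constraint

$$\sum_{i\le n}u_i\tau_ia_ia_i^\top\preceq2I. \tag{8}$$

The *model* $u$ is the minimizer over $\mathcal V$ of

$$\Omega(u)=\sum_{i\le n}\omega(\bar\tau_iu_i),\qquad\omega(z)=(z+1/n)\log(1+nz).$$

The function $\omega$ is non-negative and increasing, with $\omega''(z)=1/(z+1/n)$. The model's error is $e(\gamma)=G(\gamma)-\sum_iu_ih_i(\gamma)$.

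Set $\Lambda=K^2$ and $\delta_0=(\delta/\Lambda)^4$. At each state and scale, we test the model as follows.

1. Draw $\gamma_0$ and $\lceil L^2/\delta_0\rceil$ further independent Gaussians $\gamma$, and evaluate $e$ at each.
2. If all of them satisfy $|e(\gamma)-e(\gamma_0)|\le\sqrt V$, accept the pair $(u,\gamma_0)$.
3. Otherwise take one violating $\gamma$ and restrict $\mathcal V$ to the vectors $u'$ satisfying
$$\Big|G(\gamma)-G(\gamma_0)-\sum_iu_i'\big(h_i(\gamma)-h_i(\gamma_0)\big)\Big|\le1. \tag{9}$$
Recompute the model and repeat the test.

The true weights satisfy (8) by centrality. They satisfy (9) provided that $|N|\le1/2$ at every Gaussian drawn.

**Lemma 8.** *While $w\in\mathcal V$, at most $K^7kd/V$ tests fail in the entire run.*

*Proof.* Let $u$ and $u'$ be the models before and after a failure. Put $z_i=\bar\tau_iu_i$, $z_i'=\bar\tau_iu_i'$, and

$$S=\sum_i\frac{(z_i'-z_i)^2}{z_i+z_i'+1/n}.$$

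By (9) and $V\ge4$, the vector $\sum_i(u_i'-u_i)(h_i(\gamma)-h_i(\gamma_0))$ has norm at least $\sqrt V/2$. Let $v$ be the unit vector in its direction. By (7) and Cauchy–Schwarz,

$$\frac V4\le4K^2S\sum_i\Big(z_i+z_i'+\frac1n\Big)\frac{\tau_i^2}{\bar\tau_i^2}\langle a_i,v\rangle^2\le20K^2S .$$

The last step uses $\tau_i\le\bar\tau_i$, together with (8) for both $u$ and $u'$. By (5), the failure raises $\min_{\mathcal V}\Omega$ by at least $V/(160K^2)$.

This minimum never decreases, since $\mathcal V$ shrinks and each $\bar\tau_i$ grows. It starts non-negative, and by (4) it is always at most

$$\Omega(w)\le(K^4d+1)\log(1+nK^4d)\lesssim K^4kdL .$$

Dividing by the increase per failure proves the lemma. □

### C.3 Estimating the moments of the error

Freeze an accepted pair $(u,\gamma_0)$. The moments of $\sum_iu_ih_i$ can be computed without queries, so it remains to estimate $\mathbb Ee$ and $M=\mathbb E[e\gamma^\top]$. The test does not exclude rare large errors. The next lemma controls their effect.

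**Lemma 9.** *The error satisfies $\operatorname{Cov}(e)\preceq\Lambda^2I$ and $\|M-M^\top\|\le2U^{-5}$.*

*Proof.* By (7), each $\mathbb E[h_i\gamma^\top]$ is a multiple of $a_ia_i^\top$. The second claim then follows from Lemma 7.

For the first claim, fix a unit vector $v$. Put $b_i=(w_i+u_i)\tau_i$ and $c_i=(w_i-u_i)\tau_i\langle a_i,v\rangle$, and omit indices with $b_i=0$. Let $\widehat\chi_{il}$ be the coefficients of $\chi_i$ in the orthonormal Hermite basis. Then

$$\operatorname{Var}\Big(\sum_ic_i\chi_i(\langle a_i,\gamma\rangle)\Big)=\sum_{l\ge1}\sum_{i,j}c_ic_j\widehat\chi_{il}\widehat\chi_{jl}\langle a_i,a_j\rangle^l .$$

The Gram matrix with entries $\sqrt{b_ib_j}\langle a_i,a_j\rangle$ is at most $4I$, because $\sum_ib_ia_ia_i^\top\preceq4I$. The matrix with entries $\langle a_i,a_j\rangle^{l-1}$ is positive semidefinite with unit diagonal. By the Schur product theorem, the entrywise product of the two is also at most $4I$. The variance is therefore at most

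$$4\sum_i\frac{c_i^2}{b_i}\sum_{l\ge1}\widehat\chi_{il}^2\le4K^2\sum_ib_i\langle a_i,v\rangle^2\le16K^2 .$$

The term $N$ adds at most $U^{-5}$ to the standard deviation. □

Let $\mathcal E=\{\gamma:|e(\gamma)-e(\gamma_0)|\le\sqrt V\}$.

**Lemma 10.** *Suppose $\mathbb P(\mathcal E)\ge1-\delta_0$. With probability at least $1-U^{-10}$, a further $K^{O(1)}V$ queries estimate $\mathbb Ee$ in Euclidean norm and $M$ in operator norm, each to accuracy $O(\delta)$.*

*Proof.* We use the following consequence of the matrix Bernstein inequality [16, Chapter 6]. Let $X$ be a random matrix with at most $d$ rows and columns, with $\|X\|\le R_1$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le R_2$. Except with probability $2de^{-L^2}$, the average of $B$ independent copies of $X$ is within

$$O\big(L\sqrt{R_2/B}+L^2R_1/B\big) \tag{10}$$

of $\mathbb EX$ in operator norm. Set $B_1=\lceil V\Lambda^2L^2/\delta^4\rceil$.

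*The mean.* By Lemma 9 and Cauchy–Schwarz in each direction,

$$\big|\mathbb E[e\mid\mathcal E]-\mathbb Ee\big|\le2\Lambda\sqrt{\delta_0}\le\delta .$$

Draw $4B_1$ Gaussians and average $e$ over those in $\mathcal E$. There are at least $B_1$ of them except with probability $e^{-cB_1}$. Applying (10) to $e(\gamma)-e(\gamma_0)$, with $R_1=\sqrt V$ and $R_2=V$, gives the required accuracy.

*A subspace for the matrix.* For independent $\gamma,\gamma'$ define

$$Y=\big(e(\gamma)-e(\gamma')\big)\mathbf 1\{\gamma,\gamma'\in\mathcal E\},\qquad M'=\mathbb E[Y\gamma^\top].$$

Then $|Y|\le2\sqrt V$ and $\mathbb EYY^\top\preceq2\Lambda^2I$. Hölder's inequality with exponents $2,4,4$ gives $\|M'-M\|\lesssim\Lambda\delta_0^{1/4}=\delta$.

Draw $B_1$ copies of $Y$, and let $\Pi$ be the orthogonal projection onto their span. By (10) with $R_1=4V$ and $R_2=8V\Lambda^2$, their empirical second moment is within $O(\delta^2)$ of $\mathbb EYY^\top$. Hence $\mathbb E\langle v,Y\rangle^2\lesssim\delta^2$ for every unit vector $v$ with $\Pi v=0$. Cauchy–Schwarz gives $\|(I-\Pi)M'\|\lesssim\delta$. Since $M'$ is symmetric up to $O(\delta)$, we also have $\|M'(I-\Pi)\|\lesssim\delta$.

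*The matrix on that subspace.* It remains to estimate $M'\Pi$. Average $B_2=\lceil B_1\Lambda^2L^2/\delta^2\rceil$ fresh copies of

$$X=Y(\Pi\gamma)^\top\,\mathbf 1\{|\Pi\gamma|^2\le4B_1\}.$$

Because $\Pi$ has rank at most $B_1$, the indicator vanishes with probability at most $e^{-B_1/2}$. The same Hölder bound gives $\|\mathbb EX-M'\Pi\|\lesssim\Lambda e^{-B_1/8}\le\delta$. Inequality (10) applies with $R_1=4B_1$ and $R_2=8\Lambda^2B_1$, and gives error $O(\delta)$.

The number of queries is $O(B_2)=K^{O(1)}V$. □

### C.4 Counting queries

There are at most $K^{12}\sqrt d$ pairs of a state and a scale. Each uses one accepted test, costing $K^{O(1)}$ queries, and one application of Lemma 10. Each failed test also costs $K^{O(1)}$ queries. By Lemma 8 the total is

$$K^{O(1)}\big(V\sqrt d+kd/V\big)\le U^3 .$$

We halt the algorithm, with an arbitrary output, if it would exceed this count or if $\mathcal V$ becomes empty.

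Three kinds of bad event can occur: a drawn Gaussian has $|N|>1/2$; a test accepts a pair with $\mathbb P(\mathcal E)<1-\delta_0$; or the estimates of Lemma 10 fail. Until the first bad event, induction with Proposition 4 shows that all states are central, that $w\in\mathcal V$, and that the query count above holds. Given any history free of bad events, the next bad event of each kind has probability at most $4U^{-10}$, $e^{-L^2}$, and $U^{-10}$, respectively. There are at most $U^3$ opportunities for each kind, so a union bound gives total failure probability below $1/U$. □
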